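# THE TWO-BLOCK $\ell_1$ PROBLEM IS UNDECIDABLE, AND TWO-BLOCK $\ell_1/\mathcal H_2$ CONTROL HAS NO COMPUTABLE A PRIORI BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar discrete-time closed loop with no interpolation points on the unit circle, the $\ell_1$ problem and the mixed $\ell_1/\mathcal H_2$ problem reduce to finite-dimensional convex programs whose size is known in advance. We show that this fails once a second exogenous input is present. We construct one finite impulse response (FIR) filter $u$ with rational coefficients for which it is undecidable, given an FIR filter $h$ with rational coefficients, whether $\min_q(\|h-u*q\|_1+\|q\|_1)<1$. It is also undecidable whether the optimal closed loop is FIR and whether the optimal controller is finite-dimensional, and no computable function of the data bounds the length of an FIR optimum. The last three statements remain true under an active $\mathcal H_2$ constraint. For other rational FIR data the optimal $\ell_1$ cost is transcendental. The results concern exact optimality and do not affect approximation of the optimal cost.

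**Key words.** $\ell_1$ optimization, mixed objectives, multiblock problems, undecidability, discrete time

**AMS subject classifications.** 49N05, 49N35, 93C55, 03D35

## 1. Notation.

Sequences are real and indexed by $t=0,1,2,\dots$.

| Symbol | Meaning |
|---|---|
| $\hat x(\lambda)$ | The series $\sum_t x(t)\lambda^t$. |
| $x*y$ | Convolution of $x$ and $y$. |
| $\Vert x\Vert_1,\ \Vert x\Vert_2$ | The norms of $\ell_1$ and $\ell_2$. |
| FIR | Finitely supported. The length of an FIR sequence $x$ is $1+\deg\hat x$. |
| $\mathrm{med}(x,y,z)$ | The median of three real numbers. |
| $\min(\xi,\xi')$ | The componentwise minimum of two vectors. |
| $\mathbf 1$ | A vector of ones. |

## 2. Introduction.

The $\ell_1$ norm of a closed loop measures its worst-case peak gain, and the $\mathcal H_2$ norm measures its response to white noise. Minimizing the first under a bound on the second is a convex problem in infinitely many variables. A basic question is when it can be solved exactly by a finite computation.

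In the one-block case the answer is known. Dahleh and Pearson [6] reduced the $\ell_1$ problem to a finite linear program. Salapaka, Dahleh, and Voulgaris [18] treated the scalar $\ell_1/\mathcal H_2$ problem with no interpolation points on the unit circle. For constraint levels above the optimal $\mathcal H_2$ cost, they proved that every optimal closed loop is FIR and gave an a priori bound on its length. The optimal order can be large [15], but it can be bounded from the data. For rational data the resulting finite program is semialgebraic, so its value is algebraic and can be compared exactly with any rational specification. The conclusion of [18] raises the extension to several inputs and outputs.

For multiblock problems, which have more exogenous inputs than measurements or more regulated outputs than controls, the general methods give converging approximations. See [7, 8, 13, 22] for the $\ell_1$ problem and [19] for the mixed problem. Staffans [21] found mixed sensitivity problems with rational optimal solutions. Hill [12] computed exact solutions of a two-block problem and conjectured that optimal solutions may evolve chaotically. For constrained piecewise affine systems, infinite-horizon value functions with $\ell_1$ or $\ell_\infty$ stage cost need not have finitely many pieces [5]. These results leave open whether the multiblock problem has an exact finite solution procedure.

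We show that it has none, already for

$$\min_{q\in\ell_1}\ \|h-u*q\|_1+\|q\|_1,$$

where $h$ and $u$ are scalar FIR sequences with rational coefficients. The results are as follows.

1. For one fixed $u$, deciding from $h$ whether the optimal cost is less than $1$ is equivalent to the halting problem. Allowing nonlinear or time-varying controllers does not change this. The corresponding questions for two regulated outputs and for scalar mixed sensitivity are also undecidable.
2. For the same $u$, it is undecidable whether the optimum is FIR and whether it has a rational transfer function. No computable function bounds the length of an FIR optimum. These statements also hold under an active $\mathcal H_2$ constraint, so the a priori bound of [18] has no two-block counterpart.
3. For some data the optimal $\ell_1$ cost is transcendental.

The filter $u$ has very high degree. Undecidability of the cost comparison is proved when the $\mathcal H_2$ constraint is absent or inactive. We do not claim it for an active constraint.

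Several ideas in the proof have precedents. Piecewise linear iterations can simulate Turing machines [1, 20], and we use Conway's arithmetic model of computation [3, 4]. Boldrin and Montrucchio [2] showed that heavy discounting can make prescribed smooth dynamics optimal for a concave program. Continuous piecewise affine maps can be obtained from parametric linear programs [11]. Reachability for linear systems is undecidable when the control set may be nonconvex [10].

Two further steps are needed here. First, the computation must be carried by one scalar sequence and two time-invariant cost terms. Second, the optimal cost sums contributions from the entire computation, so it is ordinarily an unknown number that gives no threshold to test. We arrange that each unpredictable contribution is cancelled by a term generated earlier in the run. The cost of a computation that never stops is then a rational number known in advance.

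Section 3 collects the facts we use, and section 4 states the problem. Section 5 contains the construction and the main theorem. Section 6 treats other formulations and the active $\mathcal H_2$ constraint. Section 7 gives a small example.

## 3. Mathematical preliminaries.

We begin with the model of computation.

DEFINITION 3.1. *A Conway map is specified by an integer $p\ge2$, a nonempty set $D$ of residues modulo $p$, and rational numbers $\rho_l\ge3$, $l\in D$. We require that $p\rho_l$ be an integer and that $\rho_ln$ be an integer whenever $n\equiv l\pmod p$. For a positive integer $n\equiv l\in D$, put $g(n)=\rho_ln$. For other $n$, $g(n)$ is undefined.*

*The orbit of $n$ is $n_0=n$, $n_{i+1}=g(n_i)$, continued as long as it is defined. We say that $n$ stops if its orbit is finite.*

The next theorem is Conway's simulation of register machines [3, 4], applied to a universal machine.

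THEOREM 3.2 (Conway). *There is a finite list of positive fractions with the following property. Starting from a positive integer, repeatedly multiply by the first fraction in the list that gives an integer, and stop if there is none. The set of starting values for which this process stops is many-one complete among recursively enumerable sets. In particular, it is undecidable.*

COROLLARY 3.3. *There is a Conway map whose set of stopping integers is many-one complete among recursively enumerable sets.*

*Proof.* Write the fractions in lowest terms and let $p$ be the product of their denominators. The residue of $n$ modulo $p$ determines which fraction, if any, is used. Multiply every fraction by one prime that does not divide $p$ and is large enough to make all of them at least $3$. The $i$th iterate is multiplied by the $i$th power of this prime, and no divisibility test changes. ∎

LEMMA 3.4. *Let $x_1,x_2,x_3$ have median $x^\circ$. For every real $x$,*

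$$\sum_{i=1}^3|x-x_i|\ \ge\ \sum_{i=1}^3|x^\circ-x_i|+|x-x^\circ|.$$

*Proof.* Order the points so that $x_1\le x_2\le x_3$. Then $|x-x_1|+|x-x_3|\ge x_3-x_1$, which is the sum on the right. ∎

LEMMA 3.5. *Suppose $\hat x$ is a rational function. If a subsequence $k\mapsto x(t_0+Lk)$ contains arbitrarily long runs of zeros, then that subsequence is FIR.*

*Proof.* There are matrices with $x(t)=CF^tB$ for all $t\ge0$. Apply the Cayley–Hamilton theorem to $F^L$. It shows that after $\dim F$ consecutive zeros of the subsequence, all its later terms vanish. ∎

Two classical results are needed only in Theorem 5.7 and section 7, respectively.

- **Roth's theorem** [17]. An irrational algebraic number has only finitely many rational approximations $k/l$ with error less than $l^{-5/2}$.
- **The Skolem–Mahler–Lech theorem** [9]. If $\hat x$ is a rational function, then the set $\{t:x(t)=0\}$ is eventually periodic.

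## 4. Problem formulation.

Let $h,u\in\ell_1$. Consider the plant

$$z=h*w_1-v,\qquad y=u*w_1-w_2, \tag{4.1}$$

with exogenous inputs $w_1,w_2$, control $v$, measurement $y$, and regulated output $z$. The plant is stable and $v$ does not affect $y$. The stabilizing linear time-invariant controllers are therefore $v=q*y$ with $q\in\ell_1$, and such a controller is finite-dimensional exactly when $\hat q$ is rational.

The closed loop is $\phi=[\,h-u*q,\ \ q\,]$. Its $\ell_1$ norm and squared $\mathcal H_2$ norm are

$$J(q):=\|h-u*q\|_1+\|q\|_1,\qquad G(q):=\|h-u*q\|_2^2+\|q\|_2^2 .$$

Following [18], define

$$\nu_\infty:=\inf_qJ(q),\qquad \mu_\infty:=\inf_qG(q),\qquad \nu_\gamma:=\inf\{J(q):G(q)\le\gamma\}. \tag{4.2}$$

We call the constraint *active* if $\gamma>\mu_\infty$ and $\nu_\gamma>\nu_\infty$.

The row $[\hat u,\ -1]$ vanishes nowhere, so zeros on the unit circle play no part in what follows. In all decision problems, the data are FIR sequences given by their rational coefficients.

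## 5. Analysis of optimal solutions.

We first show that a scalar median recursion is the optimal solution of a two-block problem. We then encode a network of minimum gates in such a recursion, and a Conway map in such a network. The cost is computed exactly at each stage.

### 5.1. Median recursions as optimal solutions.

Let $a,b,f_a,f_b\in\ell_1$ satisfy

$$a(0)=b(0)=0,\qquad \sigma:=\|a\|_1+\|b\|_1<1 .$$

Consider the recursion

$$r(t)=\mathrm{med}\big(0,\ (f_a+a*r)(t),\ (f_b+b*r)(t)\big). \tag{5.1}$$

It has a unique solution because $a$ and $b$ are strictly causal. Since $|\mathrm{med}(0,x,y)|\le|x|$, the partial sums of $|r|$ are at most $\|f_a\|_1/(1-\sigma)$. Thus the solution is in $\ell_1$.

For any $r\in\ell_1$, put

$$e_a(r):=f_a+a*r-r,\qquad e_b(r):=f_b+b*r-r,$$

$$F(r):=\|r\|_1+\|e_a(r)\|_1+\|e_b(r)\|_1 .$$

LEMMA 5.1. *Let $r,r^\circ\in\ell_1$, and suppose $r^\circ$ satisfies* (5.1) *at every $t$ with $r(t)\ne r^\circ(t)$. Then*

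$$F(r)\ge F(r^\circ)+(1-\sigma)\|r-r^\circ\|_1 .$$

*Proof.* By the triangle inequality,

$$F(r)\ge\|r\|_1+\|f_a+a*r^\circ-r\|_1+\|f_b+b*r^\circ-r\|_1-\sigma\|r-r^\circ\|_1 .$$

Apply Lemma 3.4 at each time where $r$ and $r^\circ$ differ. The first three terms then sum to at least $F(r^\circ)+\|r-r^\circ\|_1$. ∎

The cost $F$ has three blocks. To merge two of them we use the difference set $\{0,1,3,9\}$ modulo $13$. Its differences $\pm1,\pm3,\pm9,\pm2,\pm8,\pm6$ represent each nonzero residue exactly once. Define

$$\begin{aligned}
\hat u(\lambda)&:=\tfrac12(1+\lambda)\big(1-\hat a(\lambda^{13})\big)+\tfrac12(\lambda^3+\lambda^9)\big(1-\hat b(\lambda^{13})\big),\\
\hat h(\lambda)&:=\tfrac12(1+\lambda)\hat f_a(\lambda^{13})+\tfrac12(\lambda^3+\lambda^9)\hat f_b(\lambda^{13}).
\end{aligned}\tag{5.2}$$

If $\hat q(\lambda)=\hat r(\lambda^{13})$, then, with $e_a=e_a(r)$ and $e_b=e_b(r)$,

$$\hat h-\hat u\hat q=\tfrac12(1+\lambda)\hat e_a(\lambda^{13})+\tfrac12(\lambda^3+\lambda^9)\hat e_b(\lambda^{13}). \tag{5.3}$$

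The four parts on the right have disjoint supports, so $J(q)=F(r)$.

LEMMA 5.2. *Let $h,u$ be given by* (5.2)*, let $r^\circ\in\ell_1$, and put $\hat q^\circ(\lambda)=\hat r^\circ(\lambda^{13})$. If $r^\circ$ satisfies* (5.1) *for all $t\ge0$, then*

$$J(q)\ge J(q^\circ)+\tfrac12(1-\sigma)\|q-q^\circ\|_1 \tag{5.4}$$

*for all $q\in\ell_1$. In particular, $q^\circ$ is the unique minimizer of $J$. If $r^\circ$ satisfies* (5.1) *only for $t\ge1$, then* (5.4) *holds for all $q$ with $q(0)=q^\circ(0)$.*

*Proof.* Write $\hat q(\lambda)=\hat r(\lambda^{13})+\hat q'(\lambda)$, where $q'$ vanishes at multiples of $13$. Let $\Omega$ be the set of times congruent to $0,1,3$, or $9$. The sequence (5.3) is supported on $\Omega$.

The sequence $u$ consists of four parts, one on each of these residue classes, and each has norm at most $(1+\sigma)/2$. A shift by a nonmultiple of $13$ places exactly one of the four parts in $\Omega$. Hence the restriction of $u*q'$ to $\Omega$ has norm at most $\frac12(1+\sigma)\|q'\|_1$. Discarding the samples of $h-u*q$ outside $\Omega$ gives

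$$J(q)\ge F(r)+\|q'\|_1-\tfrac12(1+\sigma)\|q'\|_1 .$$

Now apply Lemma 5.1 and use $\|q-q^\circ\|_1=\|r-r^\circ\|_1+\|q'\|_1$. ∎

### 5.2. Encoding a network in a scalar recursion.

A *network* with $d\ge2$ gates is a pair of rational $d\times d$ matrices $A,B$ with zero diagonals and with entries bounded in absolute value by

$$\eta:=\frac1{4000d^2}.$$

A *trajectory* is a sequence of nonnegative vectors satisfying

$$\xi(k+1)=\min\big(A\xi(k),B\xi(k)\big),\qquad \xi(0)\ne0 .$$

Trajectories decay geometrically because $d\eta<1$. We write

$$S_j:=\sum_{k\ge0}\xi_j(k),\qquad S:=\sum_{j=1}^dS_j .$$

LEMMA 5.3. *Fix a network and mark one gate $j_0$. Put $P=4^{4d}$. Assign the numbers $1,4,\dots,4^{4d-1}$ bijectively to the indices $\iota\in\{1,\dots,d\}\times\{1,2,3,4\}$, and denote them by $s_\iota$. Write $\bar\iota$ for the first component of $\iota$.*

*There are sequences $a,b$ with rational coefficients, with disjoint supports in $[1,2P)$, and with $\sigma\le1/100$, and there are rational constants $C_1$ and $C_2>0$, such that the following holds for every trajectory. Define*

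$$r(kP+s_\iota):=\xi_{\bar\iota}(k),$$

*set $r=0$ at all other times, and let $f$ be the part of $r$ with $k=0$. Then $r$ solves* (5.1) *with $f_a=f_b=f$, and*

$$\|r\|_1=4S,\qquad \|e_a(r)\|_1+\|e_b(r)\|_1=2\|f\|_1+C_1S-C_2S_{j_0}>0. \tag{5.5}$$

*Proof.* Put $\eta_j=\eta$ for $j\ne j_0$ and $\eta_{j_0}=2\eta$. Call the second component of an index its *type*. For each pair $(\iota,\kappa)$ with $i:=\bar\iota$ different from $j:=\bar\kappa$, introduce one tap at delay $P+s_\iota-s_\kappa$, as follows.

| Type of $\kappa$ | Filter | Coefficient |
|---|---|---|
| 1 | $a$ | $A_{ij}+\eta_j\ge0$ |
| 2 | $a$ | $-\eta_j$ |
| 3 | $b$ | $B_{ij}+\eta_j\ge0$ |
| 4 | $b$ | $-\eta_j$ |

By uniqueness of base 4 expansions, a sum of at most three of the numbers $s_\iota$ determines its summands with multiplicity. In particular, all the delays are distinct. Also $\sigma\le4d\cdot d\cdot10\eta=1/100$.

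*The recursion.* The tap $(\iota,\kappa)$, applied to the sample at $kP+s_\mu$, contributes at time

$$(k+1)P+(s_\iota+s_\mu-s_\kappa).$$

The offset in parentheses lies in $(-P/4,P/2)$. The time therefore determines both $k$ and the offset, and it lies beyond the support of $f$. Call the contribution *regular* if $\mu=\kappa$, and *stray* otherwise.

For a stray contribution, $\kappa\notin\{\iota,\mu\}$. Its offset cannot equal any $s_{\iota'}$, because $s_\iota+s_\mu=s_\kappa+s_{\iota'}$ would force $\kappa\in\{\iota,\mu\}$. Thus only regular contributions arrive at $(k+1)P+s_\iota$, and at that time

$$a*r=(A\xi(k))_{\bar\iota},\qquad b*r=(B\xi(k))_{\bar\iota}.$$

Both numbers are nonnegative. Their median with $0$ is their minimum $\xi_{\bar\iota}(k+1)$, as required.

If two stray contributions arrive together, then

$$s_\iota+s_\mu+s_{\kappa'}=s_{\iota'}+s_{\mu'}+s_\kappa ,$$

and $\kappa\notin\{\iota,\mu\}$ forces $\kappa=\kappa'$. So all contributions at a stray time have the same type. At most one of $a*r$ and $b*r$ is nonzero there, and the median is $0$.

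On the support of $f$ the median is $f$. At all remaining times every term vanishes. Hence (5.1) holds.

*The cost.* Clearly $\|r\|_1=4S$. The sequence $e_a(r)$ is nonnegative except at stray times of type 2, where all contributions are nonpositive.

For each gate $j$ there are $4(d-1)$ taps with $\kappa=(j,2)$. The stray contributions of each such tap sum to $-\eta_j(4S-S_j)$. The negative part of $e_a(r)$ therefore has norm

$$N=4(d-1)\sum_j\eta_j(4S-S_j)=4(d-1)\eta\big[(4d+3)S-S_{j_0}\big]>0 .$$

It follows that

$$\|e_a(r)\|_1=\sum_te_a(r)(t)+2N=\|f\|_1+4(\hat a(1)-1)S+2N .$$

The same calculation applies to $e_b(r)$. This gives (5.5) with

$$C_2=16(d-1)\eta,\qquad C_1=4\big(\hat a(1)+\hat b(1)-2\big)+(4d+3)C_2 .\qquad∎$$

### 5.3. A computation whose total mass is known.

In view of (5.5), we need a network for which $S$ does not depend on the course of the computation, while $S_{j_0}$ records whether it stops.

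LEMMA 5.4. *For each Conway map there are a network with two distinguished gates $j_R,j_Z$, a number $\beta$ that is the reciprocal of an integer greater than $1$, and a rational number $S^*>0$ with the following property. From each positive integer $n$ one can compute a rational vector $\xi(0)$ generating a trajectory such that:*

(a) *$S=S^*$.*

(b) *If $n$ stops and $K$ is the sum of the terms of its orbit, then $\xi_{j_Z}(2K)>0$ and $\xi(k)=0$ for $k>2K$.*

(c) *If $n$ does not stop, then $S_{j_Z}=0$. Moreover, $\xi_{j_R}(k)\ne0$ exactly for $k=2(n_0+\dots+n_{i-1})$, $i\ge0$, and $S_{j_R}$ is a positive rational multiple of $\sum_{i\ge0}\beta^{n_0+\dots+n_i}$.*

*Proof.* Let $\varepsilon=M^{-p}$, where the integer $M\ge2$ will be chosen below. Put $\alpha=\varepsilon^2$ and $\beta=\alpha^2$. Each $\alpha^{\rho_l}$ is rational.

*Step 1: a switched linear system.* Divide the steps $k=0,1,\dots$ into consecutive phases, with phase $i$ lasting $n_i$ steps. If step $k$ is the $j$th step of phase $i$, where $1\le j\le n_i$, define a clock $c$, a timer $\chi$, and registers $\omega$ by

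$$c=\beta^k,\qquad \chi=c\,\alpha^{n_i-j},\qquad
\omega_{e,l,l'}=\begin{cases}c\,\alpha^{e(\rho_lj-1)}&\text{if }j\equiv l'\pmod p,\\0&\text{otherwise.}\end{cases}$$

Here $e\in\{0,1,2\}$, $l\in D$, and $l'$ runs over all residues modulo $p$. Collect these $m:=2+3p|D|$ numbers in a vector $x(k)$. All its components lie in $[0,c]$.

Let $\tau(k)=1$ at the last step of a phase and $\tau(k)=0$ otherwise. If $n$ stops, put $x(k)=0$ and $\tau(k)=0$ for $k\ge K$.

Define the linear forms $L_e(x):=\sum_{l\in D}\omega_{e,l,l}$. At the last step of phase $i$,

$$L_e(x)=\begin{cases}c\,\alpha^{e(n_{i+1}-1)}&\text{if }g(n_i)\text{ is defined},\\0&\text{otherwise.}\end{cases}$$

Consequently

$$x(k+1)=M_0\big((1-\tau(k))x(k)\big)+M_1\big(\tau(k)x(k)\big), \tag{5.6}$$

where the linear maps $M_0,M_1$ are

$$\begin{aligned}
M_0:&\quad c'=\beta c,&&\chi'=\alpha\chi,&&\omega'_{e,l,l'+1}=\beta\alpha^{e\rho_l}\omega_{e,l,l'},\\
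M_1:&\quad c'=\beta L_0,&&\chi'=\beta L_1,&&\omega'_{e,l,1}=\beta\alpha^{e(\rho_l-1)}L_0 .
\end{aligned}$$

The map $M_1$ sets all other registers to zero. The entries of both matrices lie in $[0,\alpha]$.

We need two more signals. Let $R(k)=c\beta^{n_i-1}$ at the first step of phase $i$, and $R(k)=0$ at all other steps. Thus $R$ gives, at the start of a phase, the value that the clock will have at its end. Let $Z(K)=\beta^K$ if $n$ stops, and $Z(k)=0$ in all other cases. With the right sides evaluated at step $k$,

$$R(k+1)=\beta L_2(\tau x),\qquad Z(k+1)=\beta\big(\tau c-L_0(\tau x)\big). \tag{5.7}$$

*Step 2: the network.* Put

$$\Lambda:=m+1+\varepsilon m,\qquad S^*:=\frac{\Lambda}{1-\beta}.$$

The network has two layers and $d=5m+4$ gates. At time $2k$ the second layer is zero, and the first holds the following quantities from step $k$:

$$x,\qquad c\mathbf 1-x,\qquad \min(\chi,\alpha c),\qquad c-\chi,\qquad (1-\alpha)R,\qquad S^*Z. \tag{5.8}$$

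The last two gates are $j_R$ and $j_Z$. At time $2k+1$ the first layer is zero, and the second holds

$$\varepsilon\tau x,\qquad \varepsilon(1-\tau)x,\qquad \varepsilon(c\mathbf 1-x). \tag{5.9}$$

All these quantities are nonnegative. We check that each is the minimum of two fixed linear forms in the other layer at the preceding time. A linear form counts as the minimum of two copies of itself.

We have $\chi=c$ when $\tau=1$, and $\chi\le\alpha c$ when $\tau=0$. Hence

$$\chi-\min(\chi,\alpha c)=(1-\alpha)\tau c. \tag{5.10}$$

So $\tau c$ is a linear form in (5.8). For each component $x_j\in[0,c]$,

$$\varepsilon\tau x_j=\min(\varepsilon x_j,\ \varepsilon\tau c),\qquad
\varepsilon(1-\tau)x_j=\min(\varepsilon x_j,\ \varepsilon c-\varepsilon\tau c).$$

This produces (5.9) with coefficients of absolute value at most $2\varepsilon$.

Conversely, (5.6) and (5.7) express $x(k+1)$, $R(k+1)$, and $Z(k+1)$ as linear forms in (5.9), with coefficients of absolute value at most $\alpha/\varepsilon=\varepsilon$. Since $S^*\le2d$, they produce (5.8) at step $k+1$ with coefficients of absolute value at most $2d\varepsilon$.

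Each layer reads only the other. The diagonals are therefore zero, and the idle layer is zero at each time. The number $d$ does not depend on $M$, so we may choose $M$ with $2d\varepsilon\le\eta$. We obtain a network that does not depend on $n$. The initial vector is given by (5.8) at $k=0$ and is computable from $n$. Statements (b) and (c) follow from the definitions of $R$ and $Z$.

*Step 3: the total mass.* By (5.10), the sum of all the entries in (5.8) and (5.9) is

$$\Lambda c+(1-\alpha)(R-\tau c)+S^*Z .$$

Within each phase, $R$ is nonzero only at the first step and $\tau c$ only at the last, and these two values are equal. The middle term therefore sums to zero over each phase.

If $n$ does not stop, then $S=\Lambda\sum_{k\ge0}\beta^k=S^*$. If $n$ stops, then

$$S=\Lambda\sum_{k<K}\beta^k+S^*\beta^K=S^* .\qquad∎$$

### 5.4. Undecidability and the absence of an a priori bound.

Fix the Conway map of Corollary 3.3. The preceding lemmas now give the main theorem.

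THEOREM 5.5. *There are an FIR sequence $u$ with rational coefficients and an algorithm with the following property. Given a positive integer $n$, the algorithm produces a rational number $\theta_n\in(0,1)$ and an FIR sequence $h_n$ with rational coefficients, of length bounded independently of $n$. For the data $(h_n,u)$, the cost $J$ has a unique minimizer $q_n$, and $\|q_n\|_1=\theta_n$. Furthermore:*

(1) *If $n$ stops, then $\nu_\infty<1$, and $q_n$ is FIR with length greater than the number of terms in the orbit of $n$.*

(2) *If $n$ does not stop, then $\nu_\infty=1$, and $\hat q_n$ is not a rational function.*

*Proof.* Take the network of Lemma 5.4 and apply Lemma 5.3 with $j_0=j_Z$. The filters $a,b$ do not depend on $n$. Define $u$ by (5.2).

Given $n$, compute $\xi(0)$, the sequence $f$, and the rational number

$$E_n:=2\|f\|_1+C_1S^* .$$

By (5.5) and Lemma 5.4(a), the solution $r$ of (5.1) satisfies

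$$\|r\|_1=4S^*,\qquad \|e_a(r)\|_1+\|e_b(r)\|_1=E_n-C_2S_{j_Z}>0 .$$

In particular, $E_n>0$.

Divide $f$ and $r$ by $4S^*+E_n$, and call the results $f_n$ and $r_n$. The recursion is homogeneous, so $r_n$ solves it with $f_a=f_b=f_n$. Define $h_n$ from $f_n$ by (5.2). Its degree is at most $13P/4+9$. Put $\theta_n=4S^*/(4S^*+E_n)$.

By Lemma 5.2, the unique minimizer is given by $\hat q_n(\lambda)=\hat r_n(\lambda^{13})$. Its norm is $\theta_n$, and

$$\nu_\infty=1-\frac{C_2S_{j_Z}}{4S^*+E_n}.$$

If $n$ stops, Lemma 5.4(b) shows that $S_{j_Z}>0$ and that $q_n$ is FIR with a nonzero sample after time $K$. The orbit has at most $K$ terms, so (1) follows.

If $n$ does not stop, then $S_{j_Z}=0$ and $\nu_\infty=1$. Along a suitable arithmetic progression of times, $q_n$ is a positive multiple of $\xi_{j_R}$. Since $n_i\to\infty$, Lemma 5.4(c) shows that this subsequence has infinitely many nonzero terms and arbitrarily long runs of zeros. By Lemma 3.5, $\hat q_n$ is not rational. ∎

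COROLLARY 5.6. *Fix $u$ as in Theorem* 5.5*, and let $h$ range over FIR sequences with rational coefficients.*

(1) *The set of $h$ with $\nu_\infty<1$ is many-one complete among recursively enumerable sets. The same holds for $\nu_\gamma<1$, for each fixed $\gamma\ge1$.*

(2) *It is undecidable whether the $\ell_1$ optimal closed loop is FIR, and whether the $\ell_1$ optimal controller is finite-dimensional. This holds even if the optimum is promised to be unique.*

(3) *No total computable function of $h$ bounds the length of the $\ell_1$ optimal closed loop, or the order of the optimal controller, on all instances with a unique FIR optimum.*

*Proof.* The inequality $\nu_\infty<1$ holds exactly when some FIR sequence $q$ with rational coefficients has $J(q)<1$. The set in (1) is therefore recursively enumerable, and Theorem 5.5 shows that it is complete. Since $G\le J^2$, a constraint level $\gamma\ge1$ does not change the set.

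Statement (2) is immediate from the theorem. A bound as in (3) would give a computable bound on the number of terms in every finite orbit. One could then decide whether $n$ stops by computing that many terms. ∎

By the duality theorem for minimum distance problems [14, section 5.8], $\nu_\infty\ge1$ holds exactly when there is a sequence $w$ with

$$\sum_kh(k)w(k)\ge1,\qquad |w(t)|\le1,\qquad \Big|\sum_ku(k)w(t+k)\Big|\le1\quad\text{for all }t\ge0 .$$

Feasibility of this system of linear inequalities is therefore undecidable as well.

Marking a different gate gives a second obstruction to finite reductions.

THEOREM 5.7. *There are FIR sequences $h,u$ with rational coefficients for which $\nu_\infty$ is transcendental.*

*Proof.* Use the everywhere defined Conway map $g(n)=3n$, with $p=2$, and start from $n=1$. Apply Lemmas 5.4, 5.3, and 5.2 with $j_0=j_R$. By (5.5), $\nu_\infty$ is a rational number minus a positive rational multiple of

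$$\Theta:=\sum_{i\ge0}\beta^{t_i},\qquad t_i=1+3+\dots+3^i .$$

The expansion of $\Theta$ in the integer base $1/\beta$ is not eventually periodic, so $\Theta$ is irrational. Its $i$th partial sum has denominator at most $\beta^{-t_i}$ and error at most $2\beta^{3t_i}$. By Roth's theorem, $\Theta$ is transcendental. ∎

By quantifier elimination, a finite optimal value of a semialgebraic program with algebraic data is algebraic. The cost in Theorem 5.7 is thus not the value of any finite linear, quadratic, or semidefinite program with such data.

## 6. Other formulations and the active $\mathcal H_2$ constraint.

Throughout this section, $u,h_n,q_n,\theta_n$ are those of Theorem 5.5, and $a,b,P,f_n,r_n$ are those in its proof.

### 6.1. Nonlinear controllers and two regulated outputs.

The first result uses the standard symmetry argument of optimal recovery [16].

COROLLARY 6.1. *It is undecidable whether some causal controller for* (4.1)*, possibly nonlinear and time-varying, achieves*

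$$\sup\{|z(t)|:\ t\ge0,\ |w_1|\le1,\ |w_2|\le1\}<1 .$$

*Proof.* It suffices to show that no causal controller achieves less than $\nu_\infty$. Let $\nu^{(T)}$ be the minimum of $J$ when both sums are truncated at time $T$. The minimizers, extended by zero, are bounded in $\ell_1$. Passing to a pointwise convergent subsequence and applying Fatou's lemma shows that $\nu^{(T)}\uparrow\nu_\infty$.

Finite linear programming duality, followed by reversal of time, gives $w_1$ on $[0,T]$ such that $|w_1|\le1$ and $|u*w_1|\le1$ on $[0,T]$, and $(h*w_1)(T)=\nu^{(T)}$. Put $w_2=u*w_1$ on $[0,T]$. The inputs $\pm(w_1,w_2)$ both give $y=0$ up to time $T$, and hence the same $v(T)$. For one of them, $|z(T)|\ge\nu^{(T)}$. ∎

Next consider one measured disturbance and two regulated outputs, namely a weighted error and a weighted control. For linear time-invariant controllers, the closed-loop $\ell_1$ norm is

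$$J_\theta(q):=\max\Big\{\frac{\|h-u*q\|_1}{1-\theta},\ \frac{\|q\|_1}{\theta}\Big\},\qquad 0<\theta<1 .$$

COROLLARY 6.2. *It is undecidable, given $h$ and a rational $\theta$, whether $\inf_qJ_\theta(q)<1$.*

*Proof.* Take $h=h_n$ and $\theta=\theta_n$. If $J_\theta(q)<1$, then $J(q)<1$, so $n$ stops. Conversely, if $n$ stops, then $\|q_n\|_1=\theta$ and $\|h-u*q_n\|_1<1-\theta$. Hence $J_\theta(sq_n)<1$ for $s<1$ sufficiently close to $1$. ∎

### 6.2. Mixed sensitivity.

The remaining results are obtained by delaying the computation and placing a pulse before it. For real $X$ and $x$, define

$$\hat h^X:=\tfrac X2(1+\lambda+\lambda^3+\lambda^9)+\lambda^{26P}\hat h_n,\qquad \hat q^x:=x+\lambda^{26P}\hat q_n .$$

Let $J_n$ and $G_n$ be the two costs of $q_n$ for the data $(h_n,u)$. Then $0<G_n\le J_n^2\le1$. Put $\sigma_2:=\frac12(\|a\|_2^2+\|b\|_2^2)$.

LEMMA 6.3. *For the data $(h^X,u)$,*

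$$\begin{aligned}
J(q^x)&=(1+\sigma)|x|+2|X-x|+J_n,\\
G(q^x)&=(1+\sigma_2)x^2+(X-x)^2+G_n .
\end{aligned}\tag{6.1}$$

*Every $q\in\ell_1$ with $q(0)=x$ satisfies*

$$J(q)\ge J(q^x)+0.49\,\|q-q^x\|_1. \tag{6.2}$$

*Proof.* The data arise from (5.2) with $\hat f_a=\hat f_b=X+\lambda^{2P}\hat f_n$. Put $\hat r=x+\lambda^{2P}\hat r_n$.

For $1\le t<2P$, the right side of (5.1) is $\mathrm{med}(0,xa(t),xb(t))$. This is zero because $a$ and $b$ have disjoint supports. For $t\ge2P$, the initial pulse no longer contributes. Thus $r$ satisfies (5.1) for all $t\ge1$, and Lemma 5.2 gives (6.2).

The sequence $e_a(r)$ equals $X-x$ at time $0$ and $xa(t)$ for $1\le t<2P$. From time $2P$ on it is the delayed residual of $r_n$. The same description applies to $e_b(r)$, with $b$ in place of $a$. Now (5.3) gives (6.1). ∎

COROLLARY 6.4. *Let the plant $\hat u$ be placed in negative feedback with a linear time-invariant controller $\hat K$, and let $\hat{\mathcal S}=(1+\hat u\hat K)^{-1}$. Given a rational threshold and a polynomial weight $\hat W$ with rational coefficients and no zeros in the closed unit disc, it is undecidable whether some stabilizing controller makes*

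$$\|W\mathcal S\|_1+\|WK\mathcal S\|_1$$

*smaller than the threshold.*

*Proof.* Put $W_0=1+\|h_n\|_1$ and $\hat W=W_0+\lambda^{26P}\hat h_n$. This weight is invertible in $\ell_1$. The stabilizing controllers are $\hat K=\hat Q/(1-\hat u\hat Q)$, where $Q\in\ell_1$ and $u(0)Q(0)\ne1$. With $q=W*Q$, the cost is $J(q)$ for the data $(W,u)$.

The sequences $W$ and $h^0$ differ only at time $0$. When $q(0)=x$, this changes $J(q)$ and $J(q^x)$ by the same amount, so (6.2) still holds. For the data $(W,u)$,

$$J(q^x)=|W_0-x/2|+(5/2+\sigma)|x|+J_n ,$$

which is minimized only at $x=0$. The corresponding loop is well posed, and the optimal cost is $W_0+J_n$. It is less than $W_0+1$ exactly when $n$ stops. ∎

### 6.3. An active constraint.

We finally turn to the range of constraint levels in which the two objectives compete.

THEOREM 6.5. *Let $h=h^{100}$ and $\gamma=10^4(1+\sigma_2)$, so that $\gamma$ is rational and independent of $n$. For the data $(h,u,\gamma)$, the constraint in* (4.2) *is active, and the mixed problem has a unique solution, of the form $q^x$ with $99<x<100$.*

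*Consequently, statements* (2) *and* (3) *of Corollary* 5.6 *hold for the mixed $\ell_1/\mathcal H_2$ problem with these fixed $u$ and $\gamma$, even if the constraint is promised to be active.*

*Proof.* Put $\psi(x)=(1+\sigma_2)x^2+(100-x)^2$, so that $G(q^x)=\psi(x)+G_n$. We have $\psi(100)=\gamma$ and $\psi'\ge196$ on $[99,100]$. Since $0<G_n\le1$, there is a unique $x_0\in(99,100)$ with $G(q^{x_0})=\gamma$. Define

$$\zeta:=\frac{1-\sigma}{\psi'(x_0)}\in\Big(0,\frac1{196}\Big],\qquad \mathcal L:=J+\zeta G .$$

By (6.1), the derivative of $x\mapsto\mathcal L(q^x)$ on $(99,100)$ is $\sigma-1+\zeta\psi'(x)$. This function is strictly convex, so $x_0$ is its unique minimizer on that interval.

Let $q(0)=x\in(99,100)$ and put $\Delta=q-q^x$. Then $\Delta(0)=0$, and $|q^x(t)|\le1$ for $t\ge1$. Each nonzero sample of $h-u*q^x$ is one of the numbers $(100-x)/2$, $xa(t)/2$, $xb(t)/2$, or a sample of $h_n-u*q_n$. All of these have absolute value at most $1$. Since $\|u\|_1=2+\sigma\le3$,

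$$G(q)\ge G(q^x)+2\langle q^x,\Delta\rangle-2\langle h-u*q^x,\,u*\Delta\rangle\ge G(q^x)-8\|\Delta\|_1 .$$

Together with (6.2), this gives

$$\mathcal L(q)\ge\mathcal L(q^x)+\Big(0.49-\frac8{196}\Big)\|\Delta\|_1 .$$

Hence $q^{x_0}$ is a strict local minimizer of the convex function $\mathcal L$, and so it is the unique global minimizer. Every other $q$ with $G(q)\le\gamma$ satisfies

$$J(q)\ge\mathcal L(q)-\zeta\gamma>\mathcal L(q^{x_0})-\zeta\gamma=J(q^{x_0}).$$

Thus $q^{x_0}$ is the unique solution of the mixed problem. The constraint is active because $G(q^{99})<\gamma$ and $J(q^{100})<J(q^{x_0})$.

Finally, $q^{x_0}$ consists of one pulse followed by a delayed copy of $q_n$. If $n$ stops, it is FIR and longer than the orbit of $n$. Otherwise its transform is not rational. The proof of Corollary 5.6 now applies. ∎

## 7. An example.

Lemma 5.2 already produces complicated optimal responses from small data if $h$ is allowed an infinite impulse response. Take

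$$\hat a=\frac\lambda4,\qquad \hat b=-\frac\lambda4,\qquad \hat f_a=\frac12,\qquad \hat f_b=\frac{3+\lambda}{6-\lambda}.$$

Then $\sigma=1/2$, and (5.2) gives

$$\hat u=\frac{1+\lambda}2\Big(1-\frac{\lambda^{13}}4\Big)+\frac{\lambda^3+\lambda^9}2\Big(1+\frac{\lambda^{13}}4\Big),\qquad
\hat h=\frac{1+\lambda}4+\frac{(\lambda^3+\lambda^9)(3+\lambda^{13})}{2(6-\lambda^{13})}.$$

Here $f_b(0)=\frac12$ and $f_b(t)=\frac32\,6^{-t}$ for $t\ge1$. With $r(t)=6^{-t}x_t$, the recursion (5.1) becomes the tent map

$$x_0=\tfrac12,\qquad x_{t+1}=\tfrac32\min(x_t,\,1-x_t).$$

The unique $\ell_1$ optimal controller is therefore

$$\hat q(\lambda)=\sum_{t\ge0}x_t\Big(\frac{\lambda^{13}}6\Big)^t,\qquad (x_t)=\Big(\frac12,\frac34,\frac38,\frac9{16},\frac{21}{32},\frac{33}{64},\dots\Big).$$

Suppose $\hat q$ were rational. By the Skolem–Mahler–Lech theorem, the zero set of $x_{t+1}-\frac32x_t$ would have an eventual period $L$. For large $t$, the points $x_t$ and $x_{t+L}$ would then use the same branch of the tent map, so their distance would be multiplied by $3/2$ at every step. Both lie in $[0,1]$, so they would have to coincide. This is impossible, because $x_t$ has denominator exactly $2^{t+1}$ in lowest terms.

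The optimal controller is thus infinite-dimensional, and its rescaled impulse response is an orbit of a chaotic map. This is the kind of behavior conjectured in [12], although the data here differ from those studied there.

## 8. Conclusions.

The finite reductions of [6] and [18] do not extend from one block to two. With FIR data, one control, and one measurement, exact comparison of the optimal $\ell_1$ cost with a rational specification is undecidable, and the cost can be transcendental. With or without an active $\mathcal H_2$ constraint, there is no algorithm that recognizes finite-dimensional optimal controllers and no computable a priori bound on the length of an FIR optimum.

Converging upper and lower bounds remain valid, but for the $\ell_1$ problem no stopping rule can turn them into an exact test for all data. Two questions are left open. One is the smallest plant order at which undecidability occurs. The other is whether the cost comparison remains undecidable when the $\mathcal H_2$ constraint is required to be active.
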